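# QUASI-MONOTONE QUASI-VARIATIONAL INEQUALITIES OVER PRODUCT SETS WITHOUT INTERIOR POINTS: WEAK VERSUS WEAK-STAR COMPACTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aussel, Cao Van, and Salas proved that a quasi-variational inequality over a finite product of weakly compact convex sets has a solution when the constraint maps are weakly closed with nonempty convex values, the component operators are quasi-monotone and locally upper sign-continuous, and the data are weakly net-lower sign-continuous. They require in addition either constraint sets with nonempty interior or properly quasi-monotone operators. We show that this last requirement can be deleted in every Banach space, with no separability, reflexivity, or lower semicontinuity of the constraint maps in exchange. We then construct a problem with two components in a nonseparable space $\ell^\infty(\Gamma)$ which satisfies the remaining hypotheses for the weak-star topology and has no solution. For that topology, proper quasi-monotonicity cannot be weakened to quasi-monotonicity.

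**Key words.** quasi-variational inequality, quasi-monotone operator, product sets, net-lower sign-continuity, fragmentability

**AMS subject classifications.** 49J40, 49J53, 47H05, 46B50

## 1. Introduction

The classical existence theorem of Tan [16] for quasi-variational inequalities requires an upper semicontinuous operator. Under generalized monotonicity, the much weaker upper sign-continuity of Hadjisavvas [12] is often enough. In particular, Aussel and Hadjisavvas [3] solved quasi-monotone, locally upper sign-continuous variational inequalities on arbitrary weakly compact convex sets.

For moving constraints and for product sets, the known results are less complete. Building on [2], Aussel, Cao Van, and Salas [1] introduced net-lower sign-continuity and obtained two existence results with hypotheses on the components only. The first [1, Corollary 4.4(b)] allows quasi-monotone operators but needs constraint sets with nonempty interior. This excludes equality constraints and, the sets being weakly compact, all nonreflexive spaces. The second [1, Corollary 4.7] allows empty interiors but needs proper quasi-monotonicity. Both apply Kakutani's theorem to sets of Minty solutions, and without one of the two extra assumptions these sets may be empty.

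Proper quasi-monotonicity is also assumed in [7, Corollary 4.1] and [8, Theorem 4.1]. A different approach, due to Castellani and Giuli [5, 6], uses Michael's selection theorem and inside points of convex sets. It has other continuity hypotheses, and a nonseparable weakly compact convex set may have no inside point.

The purpose of this work is to decide whether the extra assumptions of [1] are needed. In the Banach space setting of [1] they are not (Theorem 2.3). The example that limits this improvement is Example 2: the corresponding statement is false for weak-star compact sets, although the argument of [1] for properly quasi-monotone operators still applies there. Accordingly, our proof uses a property special to weak compactness, namely Namioka's fragmentability.

Section 2 contains the tools, the main theorem, and the examples. Section 3 proves a generic stability result for localized Minty problems and uses it to build substitutes for the Minty solution sets. The existence theorem is proved in section 4, and section 5 gathers some comments.

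## 2. Preliminaries and main statements

### 2.1. Notation and topological tools

Let $I$ be a finite set. For $i\in I$, let $C_i$ be a nonempty weakly compact convex subset of a real Banach space $X_i$, and put $C=\prod_iC_i$. These sets carry the weak topology. Distances, diameters, and interiors in $X_i$ refer to the norm. Compact spaces are Hausdorff, "lsc" means lower semicontinuous, and lsc maps may have empty values. The closed convex hull of an lsc map into $C_i$ is lsc.

Fix $i$, and let $B$ be the square of the closed unit ball of $X_i^*$, with the weak-star topology. For $u=(u_1,u_2)$ and $u'$ in $B$, we set
$$u(y)=\max\{\langle u_1,y\rangle,\langle u_2,y\rangle\},\qquad d(u,u')=\sup_{y\in C_i-C_i}|u(y)-u'(y)|.$$
A functional $v$ of norm at most one is identified with $(v,v)$.

Besides the minimax theorem [15] and the Kakutani–Fan–Glicksberg theorem [11], we use three classical results.

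**(N)** *Namioka [13].* If $E,E'$ are compact and $f:E\times E'\to\mathbb R$ is separately continuous, then $e\mapsto f(e,\cdot)$ is continuous for the supremum norm at a dense set of points. Hence every nonempty subset of $C_i$ has nonempty relatively open subsets of arbitrarily small diameter. The same holds for subsets of $B$ and the $d$-diameter.

**(G)** *Gleason [10].* Every compact space $F$ is the image of an extremally disconnected compact space $G$ under a continuous map $\pi$ which sends no proper closed subset onto $F$. The clopen subsets of $G$ form a base, and on each of them every closed-graph map with nonempty values in a compact space has a continuous selection. The irreducibility of $\pi$ implies that it sends meager sets to meager sets, and nonempty open sets to sets with nonempty interior.

**(B)** *Banach [14, Chapter 16].* Every nonmeager set $S$ is *thick* in some nonempty open set $O$, meaning that $S\cap O'$ is nonmeager for each nonempty open $O'\subseteq O$.

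The first lemma is a standard consequence of fragmentability.

LEMMA 2.1. *Let $F\ne\emptyset$ be compact, let $\Theta:F\rightrightarrows B$ have closed graph and nonempty values, and let $\varepsilon>0$. There exist a nonempty open $O\subseteq F$ and $u\in\Theta(F)$ such that each $\Theta(p)$, $p\in O$, contains some $u'$ with $d(u,u')\le\varepsilon$.*

*Proof.* Take a continuous selection of $\Theta\circ\pi$ on $G$. By (N), its $d$-oscillation is at most $\varepsilon$ on some nonempty open set. The image of this set under $\pi$ has nonempty interior. $\square$

LEMMA 2.2. *Let $F\neq\emptyset$ be compact, $H:F\rightrightarrows C_i$ lsc with closed convex values, and $k:F\to C_i$ continuous.*

(i) *For each $\varepsilon>0$ there is a nonempty open $O\subseteq F$ such that either $\operatorname{dist}(k(p),H(p))\le\varepsilon$ for all $p\in O$, or some $v\in X_i^*$ satisfies $\langle v,y-k(p)\rangle\ge\varepsilon/4$ for all $p\in O$ and $y\in H(p)$.*

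(ii) *If the graph of $k$ lies in the closure of the graph of $H$, then $k(p)\in H(p)$ on a residual subset of $F$.*

*Proof.* (i) We may assume that $S=\{p:\operatorname{dist}(k(p),H(p))>\varepsilon\}$ is dense. For $p\in S$, choose $v_p$ of norm at most one with $\langle v_p,\cdot-k(p)\rangle\ge\varepsilon$ on $H(p)$. Lemma 2.1, applied with $\varepsilon/8$ to the closure of the graph of $p\mapsto v_p$, gives $O$ and $v$. Shrink $O$ so that $\operatorname{diam}k(O)\le\varepsilon/8$, and fix $c\in k(O)$. It suffices to show that $H(O)$ misses $U=\{y\in C_i:\langle v,y-c\rangle<\varepsilon/2\}$.

Otherwise, take an open $U'\subseteq U$ such that $H(O)\cap U'$ is nonempty and of diameter at most $\varepsilon/8$. Let $p\in O$ and $y\in H(p)\cap U'$. There is a net $p'\to p$ in $S$ with $v_{p'}\to v'$ and $d(v,v')\le\varepsilon/8$. Eventually there exists $y'\in H(p')\cap U'$, and then
$$\varepsilon\le\langle v_{p'},y'-k(p')\rangle\le\langle v_{p'},y-c\rangle+\varepsilon/4.$$
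The right-hand side has limit less than $7\varepsilon/8$, a contradiction.

(ii) Apply (i) in the closure of any nonempty open set. The second alternative is excluded by the hypothesis. So, for each $\varepsilon$, the first holds on a dense open set. $\square$

### 2.2. The product problem

Let $K_i:C\rightrightarrows C_i$ and $T_i:C_i\times C_{-i}\rightrightarrows X_i^*$ have nonempty values, and put $K=\prod_iK_i$ and $T=\prod_iT_i$. We write $\operatorname{Fix}K=\{x:x\in K(x)\}$. The set $QVI(T,K)$ consists of those $x\in\operatorname{Fix}K$ for which some $x^*\in T(x)$ satisfies $\langle x^*,y-x\rangle\ge0$ for all $y\in K(x)$. Requiring $x^*\neq0$ defines $QVI^*(T,K)$.

An operator $\Phi$ on a convex set is *quasi-monotone* if $\langle y^*,z-y\rangle$ and $\langle z^*,y-z\rangle$ are never both positive for $y^*\in\Phi(y)$ and $z^*\in\Phi(z)$. It is *properly quasi-monotone* [9] if, whenever $z\in\operatorname{conv}\{y_1,\dots,y_m\}$, some $j$ satisfies $\langle y^*,z-y_j\rangle\le0$ for all $y^*\in\Phi(y_j)$. It is *upper sign-continuous* if, for all $y,z$,
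$$\Big(\forall t\in\,]0,1[,\ \inf_{y^*\in\Phi(y+t(z-y))}\langle y^*,z-y\rangle\ge0\Big)\implies\sup_{y^*\in\Phi(y)}\langle y^*,z-y\rangle\ge0.$$
It is *locally upper sign-continuous* if each point has a convex neighbourhood on which $\Phi\setminus\{0\}$ has an upper sign-continuous submap with nonempty convex $w^*$-compact values.

To cover both settings of [1], we let $K_i^\circ$ denote either $K_i$ or, when all values of $K_i$ have interior points, $\operatorname{int}K_i$. Either choice is allowed. Put
$$\sigma_i(x,y,z)=\sup\{\langle y^*,z-y\rangle:y^*\in T_i(y,x_{-i})\}.$$
For $K_i$ with closed convex values, *weak net-lower sign-continuity* of $(T_i,K_i^\circ)$ [1, Definition 3.1] reads as follows in contrapositive form:

> Let $(x^\alpha,z^\alpha)\to(x,z)$ in the graph of $K_i$, and let $y\in K_i^\circ(x)$ satisfy $\sigma_i(x,y,z)>0$. Then along some subnet there are $y^\beta\in K_i^\circ(x^\beta)$ with $y^\beta\to y$ and $\limsup_\beta\sigma_i(x^\beta,y^\beta,z^\beta)>0$.

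The following theorem is proved in section 4.

THEOREM 2.3. *For each $i$ in the finite set $I$, let $C_i$ be a nonempty weakly compact convex subset of a Banach space, and assume that*

(i) *$K_i$ has weakly closed graph and nonempty convex values;*

(ii) *$T_i(\cdot,x_{-i})$ is quasi-monotone with nonempty values, for each $x_{-i}\in C_{-i}$;*

(iii) *$(T_i,K_i^\circ)$ is weakly net-lower sign-continuous.*

*Then,*

(a) *if all $T_i(\cdot,x_{-i})$ are upper sign-continuous with convex $w^*$-compact values, $QVI(T,K)$ is nonempty;*

(b) *if all $T_i(\cdot,x_{-i})$ are locally upper sign-continuous, $QVI^*(T,K)$ is nonempty.*

### 2.3. Failure for the weak-star topology

We start with a continuous version of the familiar three-point cycle, which has no Minty solution.

*Example 1.* Let $\Delta\subset\mathbb R^3$ be the simplex with vertices $e_j$, $j\in\mathbb Z_3$. Put $b_j=e_{j+1}-\frac12e_{j+2}$ and
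$$\Psi(r)=(1,1,1)+\sum_j\max\{10r_j-9,0\}\,b_j.$$
Then $\Psi$ is quasi-monotone on $\Delta$, and
$$\max_j\langle\Psi(e_j),z-e_j\rangle\ge1/6\qquad\forall z\in\Delta.\tag{2.1}$$

*Proof.* The three numbers in (2.1) add up to $1/2$. A pair $r,r'$ violating quasi-monotonicity must satisfy $r_j>0.9$ and $r'_l>0.9$ with $j\ne l$. After exchanging the two points if necessary, $l=j+2$. Then $\langle b_j,r'-r\rangle<0.1-0.45+0.05<0$, so there is no violation. $\square$

*Example 2.* There is a problem with two components on a weak-star compact convex set $C_1=C_2\subset\ell^\infty(\Gamma)$, with $\Gamma$ of cardinality continuum, such that

1. the $K_i$ have weak-star closed graphs and nonempty convex values;
2. the $T_i$ are bounded and single valued in $\ell^1(\Gamma)\setminus\{0\}$, and each $T_i(\cdot,x_{-i})$ is quasi-monotone and upper sign-continuous, hence locally upper sign-continuous;
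3. the pairs $(T_i,K_i)$ are net-lower sign-continuous for the weak-star topology;

and yet $QVI(T,K)=\emptyset$.

*Proof.* Let $\Sigma=\{v\in[0,1]^{[0,1]}:\sum_av_a\le1\}$, and let $e_a\in\Sigma$ be the unit vectors. The elements of $\Sigma$ have countable support, and $\Sigma$ has cardinality continuum. Partitioning $[0,1]$ into uncountable sets indexed by $\Sigma$, we obtain an injection $v\mapsto a(v)\in[0,1]$ with $v_{a(v)}=0$.

Let $C_1=C_2$ consist of all $y=(y_*,v,s,r)$ with
$$y_*=0,\qquad v\in\Sigma,\qquad s\in[0,1]^{[0,1]},\qquad r=(r_{a,t})\in\Delta^{[0,1]^2}.$$
On this set the weak-star topology is that of coordinatewise convergence. For $\xi=(0,v^\xi,s^\xi,r^\xi)\in C_2$, put $a=a(v^\xi)$, $t=s^\xi_a$, and
$$\ell_\xi(y)=\begin{cases}ts_a-v_a&\text{if }t>0,\\1-s_a-v_a&\text{if }t=0.\end{cases}$$
Define $K_1(x)=C_1$, $K_2(x)=\{x_1\}$, $\langle T_2,h\rangle=h_*$, and
$$\langle T_1(y,\xi),h\rangle=h_*+\begin{cases}\ell_\xi(h)-\ell_\xi(0)&\text{if }\ell_\xi(y)>0,\\0&\text{if }\ell_\xi(y)=0,\\ \langle\Psi(r_{a,t}),r^h_{a,t}\rangle&\text{if }\ell_\xi(y)<0,\end{cases}$$
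where $r^h$ is the $r$-component of $h$. Property 1 and the assertions about the second component are immediate.

Suppose that $y,z$ violate the quasi-monotonicity of $T_1(\cdot,\xi)$. Then $\ell_\xi$ is nonzero at both points. If $\ell_\xi(y)>0$, we get $\ell_\xi(z)>\ell_\xi(y)$ and then $\ell_\xi(y)>\ell_\xi(z)$. By symmetry, $\ell_\xi$ is therefore negative at both points, which contradicts Example 1.

Upper sign-continuity at $y$ follows from continuity if $\ell_\xi(y)\ne0$. If $\ell_\xi(y)=0$, it holds because $T_1(y,\xi)$ vanishes on $C_1-C_1$.

For property 3, let $\langle T_1(y,\xi),z-y\rangle>0$ and let $(\xi',z')\to(\xi,z)$ be a net. Denote by $a',t'$ the indices associated with $\xi'$. Along a subnet, one of the following cases occurs.

- *$v^{\xi'}\neq v^\xi$ throughout.* By injectivity, $a'$ eventually leaves every finite set. Replace the component $v$ of $y$ by $(1-\eta)v+\eta e_{a'}$, with $\eta\downarrow0$ along a further subnet. Set $s_{a'}=0$ if $t'>0$, and $s_{a'}=1$ if $t'=0$.
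- *$v^{\xi'}=v^\xi$ and $t=0<t'$ throughout.* Then $t'\to0$. Replace $v$ by $(1-2t')v+2t'e_a$.
- *$v^{\xi'}=v^\xi$, $t>0$, and $t'\ne t$ throughout.* Then $\ell_{\xi'}\to\ell_\xi$ uniformly on $C_1$. If $\ell_\xi(y)>0$, the constant selection $y$ proves the claim. Otherwise $\ell_\xi(y)<0$, and we leave $y$ unchanged for now.
- *$v^{\xi'}=v^\xi$ and $t'=t$ throughout.* The operator does not change, so the constant selection proves the claim.

In each case not yet settled, we have points $y'\to y$ with $\ell_{\xi'}(y')<0$ eventually, and $(a',t')$ eventually leaves every finite set. Replace the block $r_{a',t'}$ of $y'$ by the vertex that (2.1) provides for the corresponding block of $z'$. We still have $y'\to y$, and now $\langle T_1(y',\xi'),z'-y'\rangle\ge1/6$. This proves property 3.

Finally, a solution must have the form $(\xi,\xi)$. Since $\ell_\xi(\xi)$ equals $t^2>0$ or $1$, the first variational inequality says that $\xi$ minimizes $\ell_\xi$ on $C_1$. But $\ell_\xi$ takes the value $-1$ on $C_1$. $\square$

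*Remark 2.4.* If "quasi-monotone" is strengthened to "properly quasi-monotone" in properties 1–3, a solution exists by the argument of [1, Corollary 4.7]. Indeed, the Minty solution sets are then nonempty by the KKM–Fan lemma, they are convex, and net-lower sign-continuity makes their graph closed. A fixed point of their product is a solution by upper sign-continuity. So the two monotonicity notions lead to different existence theorems for the weak-star topology.

## 3. Stability for localized Minty-type problems

From now on the hypotheses of Theorem 2.3 hold, together with those of (a) or (b). Let $D_i$ be the set of $x\in\operatorname{Fix}K$ for which no $x_i^*\in T_i(x)$, nonzero in case (b), satisfies $\langle x_i^*,\cdot-x_i\rangle\ge0$ on $K_i(x)$. It suffices to prove that the sets $D_i$ do not cover $\operatorname{Fix}K$. In this section the index $i$ is fixed.

### 3.1. Cuts and descent points

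DEFINITION 3.1. *A* cut *at $x\in C$,* based *at $y\in K_i^\circ(x)$, is an affine function $f=t\langle y^*,\cdot-y\rangle$ with $t>0$ and $y^*\in T_i(y,x_{-i})$. It* removes *$z$ if $f(z)>0$. For $z\in K_i(x)$, we denote by $A(x,z)$ the set of base points of the cuts at $x$ that remove $z$. For $V\subseteq C_i$ open, we put*
$$M_V(x)=\{z\in K_i(x):A(x,z)\cap V=\emptyset\}.$$

Thus $M_V(x)$ is the solution set of the Minty problem with test points restricted to $V$. We write $A(x,E)=\bigcup_{z\in E}A(x,z)$. For $x\in\operatorname{Fix}K$, $c\in K_i(x)$, and $r\in\,]0,1[$, let
$$Z(x)=\overline{\operatorname{conv}}\,A(x,x_i),\qquad[c]_r=\{(1-t)c+tk:0\le t\le r,\ k\in Z(x)\}.$$
If $c\in Z(x)$, then $[c]_r=(1-r)c+rZ(x)$. We call $h\in K_i(x)$ a *descent point* if $x_i+t(h-x_i)\in A(x,x_i)$ for arbitrarily small $t>0$.

Lower semicontinuity of maps like $A$ is taken as a hypothesis in [8]. Part (iii) below is the argument of [3] that passes from local Minty solutions to Stampacchia solutions.

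LEMMA 3.2.

(i) *If $y\in A(x,z)$, then $z\notin A(x,y)$.*

(ii) *$A$ is lsc on the graph of $K_i$. Hence $Z$ is lsc and $M_V$ has closed graph.*

(iii) *If $x\in D_i$, there exist $g\in Z(x)$ and $\theta\in\,]0,1[$ such that $(1-\theta)g+\theta K_i(x)$ and all the sets $\eta g+(1-\eta)Z(x)$, $0<\eta\le1$, consist of descent points. In particular, $x_i\in Z(x)$.*

*Proof.* Part (i) is quasi-monotonicity. If (ii) failed, there would be $y\in A(x,z)$, a neighbourhood $U$ of $y$, and a net $(x^\alpha,z^\alpha)\to(x,z)$ with $A(x^\alpha,z^\alpha)\cap U=\emptyset$. This contradicts net-lower sign-continuity.

For (iii), let $\Phi$ be $T_i(\cdot,x_{-i})$ in case (a), and its local submap at $x_i$ in case (b). Put $q(h)=\max_{x^*\in\Phi(x_i)}\langle x^*,h-x_i\rangle$, a continuous convex function that is bounded on $C_i$. Since $x\in D_i$, the minimax theorem shows that $q$ is negative somewhere on $K_i(x)$, hence somewhere on $K_i^\circ(x)$.

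Upper sign-continuity, applied on short initial segments, shows that each $h\in K_i^\circ(x)$ with $q(h)<0$ is a descent point. So there is $g\in A(x,x_i)$ with $q(g)<0$. Quasi-monotonicity gives $q\le0$ on $Z(x)$. For small $\theta$, all the listed sets therefore lie in $K_i^\circ(x)\cap\{q<0\}$. $\square$

LEMMA 3.3. *Let $x\in\operatorname{Fix}K$, let $E\subseteq K_i(x)$ be closed and convex, and let $e\in E$ and $\theta,\rho_0\in\,]0,1[$. Suppose that $E'=(1-\theta)e+\theta E$ consists of descent points. Then there exist rationals $\rho\in\,]0,\rho_0[$ and $\delta,\varepsilon\in\,]0,1[$, and elements $h\in E'$ and $u\in B$, such that $(1-\delta)h+\delta E\subseteq E'$ and*
$$u(y-x_i)\ge\varepsilon\qquad\forall y\in A\big(x,(1-\rho)x_i+\rho((1-\delta)h+\delta E)\big).$$

*Proof.* For $k\in E$, put $z_\rho(k)=(1-\rho)x_i+\rho((1-\theta)e+\theta k)$ and
$$\Theta_{\rho,\varepsilon}(k)=\{u\in B:u(\cdot-x_i)\ge2\varepsilon\text{ on }A(x,z_\rho(k))\}.$$
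The set removed by a cut is open, so $\Theta_{\rho,\varepsilon}$ has closed graph and closed domain.

These domains cover $E$. Indeed, given $k$, there is a rational $\rho<\rho_0$ such that $z_\rho(k)$ lies between two points $w_1,w_2\in A(x,x_i)$. Take cuts $-\langle u_l,\cdot-w_l\rangle$, $l=1,2$, that remove $x_i$, with $\|u_l\|=1$. Any $y\in A(x,z_\rho(k))$ belongs to some $A(x,w_l)$. By Lemma 3.2(i), it then satisfies $\langle u_l,y-x_i\rangle\ge\langle u_l,w_l-x_i\rangle>0$.

By Baire's theorem, one of the domains has nonempty interior in $E$. Apply Lemma 2.1 in the closure of this interior. We obtain $u$ such that $u(\cdot-x_i)\ge\varepsilon$ on $A(x,z_\rho(k))$ for all $k$ in a nonempty open subset of $E$. That subset contains $(1-\delta')k_0+\delta'E$ for some $k_0\in E$ and all small $\delta'>0$. Choose $\delta'$ so that $\delta=\theta\delta'$ is rational, and define $h$ by $(1-\delta)h=(1-\theta)e+\theta(1-\delta')k_0$. $\square$

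### 3.2. A generic stability result

DEFINITION 3.4. *A* shield *at $x\in\operatorname{Fix}K$ with constants $\delta,\varepsilon\in\,]0,1[$ is a pair $(m,u)\in Z(x)\times B$ such that $u(\cdot-x_i)\ge\varepsilon$ on $A(x,[m]_\delta)$.*

For $x\in D_i$, Lemma 3.3 with $E=Z(x)$ produces shields with rational constants whose set $[m]_\delta$ lies in $(1-\rho)x_i+\rho E'$. (The constant $\delta$ of the shield is the product $\rho\delta$ of the lemma.) Their dependence on $x$ is arbitrary. Our aim is to obtain a single open set $V$ that works on an open set of parameters.

Let $G$ be as in (G), and let $\gamma\mapsto x(\gamma)\in\operatorname{Fix}K$ be continuous. We abbreviate $A(x(\gamma),\cdot)$ and $Z(x(\gamma))$ to $A(\gamma,\cdot)$ and $Z(\gamma)$. To *shrink* a clopen set means to replace it by a nonempty clopen subset.

LEMMA 3.5. *Let $S$ be a dense subset of a nonempty clopen $O\subseteq G$. For $\gamma\in S$, let $(m_\gamma,u_\gamma)$ be a shield at $x(\gamma)$ with fixed constants $\delta,\varepsilon$, and put $Y(\gamma)=[m_\gamma]_\delta$. After shrinking $O$, there exist a continuous $\bar m:O\to C_i$ and an open $V\subseteq C_i$ with the following properties. For each $\gamma\in O$, one has $Z(\gamma)\ne\emptyset$ and $x_i(\gamma)\in V$, and there is a net $\gamma'\to\gamma$ in $S$ such that $m_{\gamma'}\to\bar m(\gamma)$ and, for each $y\in V$, eventually*
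$$\|y'-y\|>\varepsilon/2\qquad\forall y'\in A(\gamma',Y(\gamma')).\tag{3.1}$$

*Proof.* Let $(\bar m,\bar u)$ be a continuous selection of the closure of the graph of $\gamma\mapsto(m_\gamma,u_\gamma)$. Shrink $O$ so that $Z$ is nonempty on $O$, and so that $x_i(\cdot)$ and $\bar u$ have oscillation at most $\varepsilon/8$, for the norm and for $d$ respectively. Fix $\gamma_0\in O$ and put
$$V=\{y\in C_i:\bar u(\gamma_0)(y-x_i(\gamma_0))<\varepsilon/4\}.$$
Given $\gamma\in O$, choose $\gamma'\to\gamma$ in $S$ with $(m_{\gamma'},u_{\gamma'})\to(\bar m(\gamma),\bar u(\gamma))$. For $y\in V$ we get $\limsup u_{\gamma'}(y-x_i(\gamma'))<\varepsilon/2$. Since $u_{\gamma'}$ is $1$-Lipschitz, (3.1) follows. $\square$

We write $\bar Y(\gamma)=[\bar m(\gamma)]_\delta$. This set lies in $K_i(x(\gamma))$ because $K_i$ is closed. The conclusions of Lemma 3.5 survive further shrinking.

LEMMA 3.6. *In the situation of Lemma 3.5, let $U\subseteq V$ be open, let $r\in\,]0,1[$, and let $c$ be a continuous selection of $K_i(x(\cdot))$ on $O$. If $A(\gamma,[c(\gamma)]_r)$ misses $U$ for every $\gamma\in O$, then so does $A(\gamma,\bar Y(\gamma))$.*

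*Proof.* Suppose that $\Omega=U\cap\bigcup_{\gamma\in O}A(\gamma,\bar Y(\gamma))$ is nonempty. By (N), we may reduce $U$ so that $\Omega$ remains nonempty and has diameter at most $\varepsilon/2$. Let $t_*$ be the infimum of the numbers $t>0$ such that
$$f(c(\gamma))+tf(w)>0$$
for some $\gamma\in O$, some $w\in\bar Y(\gamma)$, and some cut $f$ at $x(\gamma)$ based at a point $y\in U$. Choose such data with $t<t_*+r$, and put $\beta=\min\{t,r\}$. Since $f(c(\gamma))\le0$, we have $y\in\Omega$.

Write $w=(1-s)\bar m(\gamma)+sk$ with $0\le s\le\delta$ and $k\in Z(\gamma)$. Take the net $\gamma'$ of Lemma 3.5 and, along a subnet, points $k'\in Z(\gamma')$ converging to $k$. Put
$$c'=c(\gamma'),\qquad\bar w'=(1-s)\bar m(\gamma')+sk',\qquad w'=(1-s)m_{\gamma'}+sk'.$$
The feasible points $(c'+(t-\beta)\bar w'+\beta w')/(1+t)$ converge to $(c(\gamma)+tw)/(1+t)$. By Lemma 3.2(ii), eventually some cut $f'$ at $x(\gamma')$, based at a point $y'\in U$, satisfies
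$$f'(c')+(t-\beta)f'(\bar w')+\beta f'(w')>0.$$

Since $w'\in Z(\gamma')$, the point $(c'+\beta w')/(1+\beta)$ lies in $[c']_r$, so $f'(c')+\beta f'(w')\le0$. Therefore $t>\beta$ and $f'(\bar w')>0$. It follows that $y'\in\Omega$ and $\|y'-y\|\le\varepsilon/2$.

On the other hand, $0<t-\beta<t_*$, so $f'(c')+(t-\beta)f'(\bar w')\le0$. Therefore $f'(w')>0$. As $w'\in Y(\gamma')$, this contradicts (3.1). $\square$

We can now prove the stability result.

PROPOSITION 3.7. *Let $F$ be compact and $x:F\to\operatorname{Fix}K$ continuous, with $x^{-1}(D_i)$ nonmeager. There exist a nonempty open $O'\subseteq F$, an open $V\subseteq C_i$, and $r\in\,]0,1[$ such that each point $x=x(p)$, $p\in O'$, satisfies*
$$x_i\in V\quad\text{and}\quad[c]_r\subseteq M_V(x)\ \text{ for some }c\in K_i(x).\tag{3.2}$$

*Proof.* Lift the data to the space $G$ associated with $F$. By (G) and (B), the set $S_0=\{\gamma:x(\gamma)\in D_i\}$ is thick in a nonempty clopen set $O$. Whenever rational constants are assigned to the points of a thick set, we use (B) to shrink $O$ so that they take fixed values on a thick subset. We construct four families of shields, indexed by the steps below. The point $g$ is that of Lemma 3.2(iii), and the argument $\gamma$ is often omitted.

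*Step 1.* On $S_0$, apply Lemma 3.3 to $E'=\frac12(g+Z)$, and then apply Lemma 3.5. This gives $\delta_1,\bar m_1,\bar Y_1,V_1$. By Lemma 2.2(ii), $\bar m_1\in Z$ on a residual subset of $O$.

*Step 2.* At the points of $S_0$ where $\bar m_1\in Z$, the set
$$E'=(1-\delta_1)\bar m_1+\tfrac{\delta_1}2(g+Z)\subseteq\bar Y_1$$
consists of descent points. Lemma 3.3 gives fixed $\rho,\delta_2,\varepsilon_2$ and shields $(m_2,u_2)$ on a thick set $S_2\subseteq S_0$ such that
$$Y_2=[m_2]_{\delta_2}\subseteq(1-\rho)x_i+\rho\bar Y_1.\tag{3.3}$$

*Step 3.* Repeat Step 1 with $\rho_0=\delta_2/2$, obtaining $m_3,\bar m_3,\bar Y_3,V_3$. By the choice of $\rho_0$, we have $x_i+\frac2{\delta_2}(m_3-x_i)\in Z$ wherever $m_3$ is defined. By Lemma 2.2(ii), the point
$$\bar k=x_i+\tfrac2{\delta_2}(\bar m_3-x_i)$$
belongs to $Z$ on a residual subset of $O$.

*Step 4.* On the dense set $S_4=\{\gamma\in S_2\cap O:\bar k\in Z\}$, put
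$$Y_4=(1-\delta_2)m_2+\tfrac{\delta_2}2\big(\rho x_i+(1-\rho)\bar k\big)+\tfrac{\delta_2}2Z\subseteq Y_2.$$
This set equals $[m_4]_{\delta_2/2}$ for some $m_4\in Z$, so $(m_4,u_2)$ is a shield with constants $\delta_2/2,\varepsilon_2$. Lemma 3.5 gives $\bar m_4,\bar Y_4,V_4$. Moreover, by the definition of $\bar k$ and (3.3),
$$Y_4=(1-\delta_2)m_2+\tfrac{\delta_2}2(x_i+Z)+(1-\rho)(\bar m_3-x_i)\subseteq(1-\rho)\bar m_3+\rho\bar Y_1.\tag{3.4}$$

*Conclusion.* With the final set $O$, let
$$V=V_1\cap V_3\cap V_4,\qquad\Omega=\bigcup_{\gamma\in O}A(\gamma,\bar Y_4(\gamma)),\qquad U=V\setminus\overline\Omega.$$
Apply Lemma 3.6 to families 1 and 3, with $c=\bar m_4$ and $r=\delta_2/2$. It shows that no cut based in $U$ removes $\bar m_3$ or a point of $\bar Y_1$. By (3.4),
$$A(\gamma,Y_4(\gamma))\cap V\subseteq\overline\Omega\qquad\forall\gamma\in S_4\cap O.\tag{3.5}$$

Suppose that $\Omega$ meets $V$. Choose an open $U'\subseteq V$ such that $\overline\Omega\cap U'$ is nonempty and of diameter at most $\varepsilon_2/2$. Take $\gamma\in O$, $w\in\bar Y_4(\gamma)$, and $y\in A(\gamma,w)\cap U'$. Along a subnet of the net given by Lemma 3.5 for family 4, there are points $w'\in Y_4(\gamma')$ converging to $w$. So eventually there exists $y'\in A(\gamma',w')\cap U'$. By (3.5), $\|y'-y\|\le\varepsilon_2/2$, contrary to (3.1).

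Thus $[\bar m_4(\gamma)]_{\delta_2/2}\subseteq M_V(x(\gamma))$ for all $\gamma\in O$. We take for $O'$ the interior of $\pi(O)$. $\square$

### 3.3. Averages of cuts

Since $K_i$ need not be lsc, we enlarge the parameter space. Let $\mathcal H_i$ be the compact space of nonempty closed subsets of $C_i$, with the Vietoris topology, and put
$$\mathcal L_i(x)=\{L\in\mathcal H_i:L\subseteq K_i(x),\ A(x,L)\subseteq L\}.$$
This family contains $K_i(x)$. Its graph is closed because $K_i$ is closed and $A$ is lsc.

Let $\mathcal M_i$ be the $w^*$-compact convex set of Radon probability measures on $\mathcal H_i$, and let
$$Q=C\times\prod_j\mathcal M_j,\qquad P=\{p=(x,\mu)\in Q:\operatorname{supp}\mu_j\subseteq\mathcal L_j(x)\ \ \forall j\in I\}.$$
The support is an lsc function of the measure, so $P$ is closed. From now on $x$ denotes the first component of $p$, and $P_0=\{p\in P:x\in\operatorname{Fix}K\}$. For $p\in P$ and $y\in C_i$, define
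$$H_i^0(p)=\overline{\operatorname{conv}}\bigcup_{L\in\operatorname{supp}\mu_i}\begin{cases}A(x,x_i)&\text{if }x_i\in L,\\L&\text{if }x_i\notin L,\end{cases}\qquad W(y,p)=\bigcup_{L\in\operatorname{supp}\mu_i}\begin{cases}\{y\}&\text{if }y\in L,\\L&\text{if }y\notin L.\end{cases}$$
In both formulas, the lsc map $L\mapsto L$ is replaced on a closed set by an lsc submap. Hence $H_i^0$ and $W$ are lsc.

DEFINITION 3.8. *Let $p\in P_0$, let $V\subseteq C_i$ be open, and let $\kappa>0$. We denote by $R^i_{V,\kappa}(p)$ the closure of the set of finite convex combinations $\sum_j\lambda_ja_j$ for which there exist cuts $f_j$ at $x$, based at points $y_j\in V$, with*
$$a_j\in W(y_j,p),\qquad f_j(x_i)=1,\qquad\sum_j\lambda_jf_j>-\kappa\ \text{ on }M_V(x).\tag{3.6}$$

These sets are convex and increase with $\kappa$. They lie in $H_i^0(p)$, because each $L\in\mathcal L_i(x)$ that contains $x_i$ also contains $y_j$.

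PROPOSITION 3.9.

(i) *$R^i_{V,\kappa}$ is lsc on $P_0$.*

*Moreover, let $p\in P_0$ be such that $x\in D_i$ and (3.2) holds. Then,*

(ii) *$x_i\notin R^i_{V,\kappa}(p)$ for every $\kappa$;*

(iii) *if a finite intersection $\mathcal U$ of half-spaces of the form $\{y:\langle\varphi,y-x_i\rangle>0\}$ meets $H_i^0(p)$, it meets $R^i_{V,\kappa}(p)$ for large $\kappa$. The whole space is allowed as $\mathcal U$.*

*Proof.* (i) Fix data satisfying (3.6) and a convex weak neighbourhood $U$ of $0$. Choose open sets $U_j$ with $y_j\in U_j\subseteq V$ such that $W(y',p')$ meets $a_j+U$ for all $y'\in U_j$ and all $p'$ near $p$. Choose $\varepsilon\in\,]0,1/2[$ with $\sum_j\lambda_jf_j-\varepsilon>-(1-2\varepsilon)\kappa$ on $M_V(x)$.

By compactness and Lemma 3.2(ii), the following hold for $p'=(x',\mu')\in P_0$ near $p$:

- the last inequality is valid on $M_V(x')$;
- $f_j(x_i')\ge1-\varepsilon$;
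- each $z\in K_i(x')$ with $f_j(z)\ge\varepsilon$ is removed by a cut at $x'$ based in $U_j$.

Finitely many of these cuts, together with $\varepsilon-f_j$, have a positive maximum at every point of $K_i(x')$. By the minimax theorem, some convex combination of them is positive on $K_i(x')$, and we may take all its weights positive. After rescaling, we have cuts $f_{jk}$ based at $y_{jk}\in U_j$ with
$$S_j:=\sum_kf_{jk}\ge f_j-\varepsilon\quad\text{on }K_i(x').$$
Discard the cuts with $f_{jk}(x'_i)\le0$. All the $f_{jk}$ are nonpositive on $M_V(x')$, so the inequality persists on $M_V(x')\cup\{x_i'\}$. In particular, $t_j:=S_j(x_i')\ge1-2\varepsilon$.

Give the normalized cut $f_{jk}/f_{jk}(x_i')$ the weight $\lambda_{jk}=\lambda_jf_{jk}(x_i')/t_j$. Then $\sum_k\lambda_{jk}=\lambda_j$. On $M_V(x')$, where $S_j\le0$, the weighted sum of these cuts is
$$\sum_j\lambda_j\frac{S_j}{t_j}\ge\frac{\sum_j\lambda_jS_j}{1-2\varepsilon}>-\kappa.$$
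Choosing $a_{jk}\in W(y_{jk},p')\cap(a_j+U)$, we obtain a point of $R^i_{V,\kappa}(p')$ in $\sum_j\lambda_ja_j+U$.

(ii) Apply Lemma 3.3 with $E=K_i(x)$ and $E'=(1-\theta)g+\theta K_i(x)$, obtaining $\rho,\delta,\varepsilon,h$. Since $h$ is a descent point, $A(x,x_i)$ contains points
$$w_0=x_i+t_0(h-x_i),\qquad w_n=x_i+s_n(w_0-x_i)\quad(n\ge1),$$
with $t_0>0$, $0<s_{n+1}\le s_n/2$, and $\|w_n-x_i\|<\varepsilon$.

For $n\geq1$, let $\ell_n$ be a cut based at $w_n$ with $\ell_n(x_i)=s_n$, so that $\ell_n(h)=s_n-1/t_0$. By Lemma 3.3, $\ell_n$ is nonpositive on $(1-\rho)x_i+\rho((1-\delta)h+\delta K_i(x))$. Hence
$$\ell_n\le\Lambda:=1/(\delta t_0)\quad\text{on }K_i(x).\tag{3.7}$$

Take any data satisfying (3.6). We claim that $f_j(w_n)>0$ implies $\ell_n(a_j)\le0$. If $a_j=y_j$, this is Lemma 3.2(i). Otherwise, $a_j\in L$ and $y_j\notin L$ for some $L\in\mathcal L_i(x)$. Since $y_j\in A(x,w_n)$, we get $w_n\notin L$, and so $w_n\notin A(x,a_j)$. This proves the claim.

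Let $q_n$ be the total weight of the indices $j$ with $f_j(w_n)\le0$. The claim and (3.7) give
$$\ell_n\Big(\sum_j\lambda_ja_j\Big)\le\Lambda q_n.\tag{3.8}$$

By (3.2), both $c$ and $z_0=(1-r)c+rw_0$ lie in $M_V(x)$. Thus $f_j(z_0)\le\min\{0,rf_j(w_0)\}$. By (3.6), the numbers $b_j=1+\max\{0,-f_j(w_0)\}$ then satisfy $\sum_j\lambda_jb_j\le1+\kappa/r$. Also $f_j(w_n)\ge1-s_nb_j$, so $f_j(w_n)\le0$ forces $1/s_n\le b_j$. As the numbers $1/s_n$ at least double at each step,
$$\sum_{n\ge1}\frac{q_n}{s_n}\le2\sum_j\lambda_jb_j\le2(1+\kappa/r).$$

Fix an integer $N\ge4\Lambda(1+\kappa/r)$, which does not depend on the data. Some $n\le N$ satisfies $\Lambda q_n\le s_n/2$. By (3.8), $R^i_{V,\kappa}(p)$ is contained in the closed set $\bigcup_{n\le N}\{\ell_n\le s_n/2\}$, which does not contain $x_i$.

(iii) Let $R=\bigcup_\kappa R^i_{V,\kappa}(p)$, a convex set. Using a single cut, we see that $R$ contains $W(y,p)$ for every $y\in A(x,x_i)\cap V$. Consider the two kinds of points $a$ that generate $H_i^0(p)$.

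If $a\in L$ with $x_i\notin L$, there is $y\in A(x,x_i)\cap V$ outside $L$, so $a\in R$.

If $a\in A(x,x_i)$ and some $L\in\operatorname{supp}\mu_i$ contains $x_i$, then $a$ is a limit of descent points $a'=\eta g+(1-\eta)a$. The segment $]x_i,a']$ contains some $y\in A(x,x_i)\cap V\subseteq L$, and then $y\in R$.

So the open set $\mathcal U$ contains a convex combination $\sum_l\theta_la'_l$ such that $x_i+t_l(a_l'-x_i)\in R$ for suitable $t_l>0$. The convex combination of these latter points with weights proportional to $\theta_l/t_l$ belongs to $R\cap\mathcal U$. $\square$

## 4. Existence of solutions

### 4.1. Barriers and localization

A *profile* is a family $H=(H_i)_{i\in I}$ of lsc maps $H_i:P\rightrightarrows C_i$ with closed convex values. A *barrier* is a triple $(i,N,\varphi)$ with $i\in I$, $N\subseteq P$ nonempty and closed, and $\varphi\in X_i^*$. For a finite set $\mathcal B$ of barriers and $p\in Q$, put
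$$\mathcal U_i(p)=\{y\in C_i:\langle\varphi,y-x_i\rangle>0\text{ whenever }(i,N,\varphi)\in\mathcal B\text{ and }p\in N\}.$$
This map has open graph and convex values.

We say that $\mathcal B$ is *$H$-admissible* if $H_i(p)\cap\mathcal U_i(p)\ne\emptyset$ whenever $(i,N,\varphi)\in\mathcal B$ and $p\in N$. It *covers* a set if its sets $N$ do. A triple $(H,\mathcal B,F)$ is *essential* if $F\subseteq P$ is closed, $\mathcal B$ is $H$-admissible, and no $H$-admissible $\mathcal B'\supseteq\mathcal B$ covers $F$. In that case $F\neq\emptyset$.

LEMMA 4.1.

(i) *No admissible set of barriers covers $P$.*

(ii) *If an admissible set covers $F$, some admissible extension covers a neighbourhood of $F$ in $P$.*

(iii) *If there are $i$ and $\varphi$ with $\emptyset\ne H_i(p)\subseteq\{y:\langle\varphi,y-x_i\rangle>0\}$ for all $p\in F$, then $(H,\mathcal B,F)$ is not essential.*

*Proof.* (i) Each $\mathcal U_i$ has nonempty values on $Q$. A partition of unity gives a continuous selection $\zeta_i$, as in [4]. The map
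$$(x,\mu)\mapsto\{(\zeta_i(x,\mu))_{i\in I}\}\times\prod_i\{\nu\in\mathcal M_i:\operatorname{supp}\nu\subseteq\mathcal L_i(x)\}$$
has closed graph and nonempty convex values, so it has a fixed point $p$. Then $p\in P$ and $x_i\in\mathcal U_i(p)$ for all $i$. Hence $p$ is not covered.

(ii) For a barrier $(i,N,\varphi)$, consider the set of $p\in P$ at which $H_i(p)\cap\mathcal U_i(p)$ meets $\{\langle\varphi,\cdot-x_i\rangle>0\}$. It is open and contains $N$. Add the barrier $(i,N',\varphi)$, where $N'$ is a closed neighbourhood of $N$ inside this set. Do this successively for each original barrier.

(iii) If $F\neq\emptyset$, adding $(i,F,\varphi)$ preserves admissibility. $\square$

LEMMA 4.2. *Let $(H,\mathcal B,F)$ be essential. Let $\mathcal O$ be a family of subsets of $F$ such that every nonempty closed $F'\subseteq F$ has a nonempty relatively open subset in $\mathcal O$. Then there is an essential triple $(H,\mathcal B',F'')$ with $F''$ contained in a member of $\mathcal O$.*

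*Proof.* Call a closed set *negligible* if every admissible extension of $\mathcal B$ has a further admissible extension covering it. Finite unions of negligible sets are negligible. If the conclusion fails, each closed subset of a member of $\mathcal O$ is negligible.

Let $F'$ be the closed set of points of $F$ that have no negligible neighbourhood in $F$. Compact subsets of $F\setminus F'$ are negligible, so $F'\ne\emptyset$. Choose $p\in F'$ and a closed neighbourhood $E$ of $p$ in $F$ such that $E\cap F'$ lies in a member of $\mathcal O$.

By Lemma 4.1(ii), any admissible extension of $\mathcal B$ can be extended to cover an open neighbourhood of $E\cap F'$. The rest of $E$ is a compact subset of $F\setminus F'$ and can be covered next. So $E$ is negligible, contradicting $p\in F'$. $\square$

LEMMA 4.3. *Let $(H,\mathcal B,F)$ be essential, and let $J'\subseteq I$ be such that $H_i$ has nonempty values on $F$ for each $i\in J'$. Then some $p\in F$ satisfies $x_i\in H_i(p)$ for all $i\in J'$.*

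*Proof.* Fix $i\in J'$ and $n\geq1$. By Lemmas 2.2(i) and 4.2, we can pass to an essential triple on whose set one of the alternatives of Lemma 2.2(i) holds, with $k(p)=x_i$ and $\varepsilon=1/n$. Lemma 4.1(iii) excludes the second alternative.

Doing this successively for all pairs $(i,n)$ yields a decreasing sequence of nonempty compact sets. At a common point, $\operatorname{dist}(x_i,H_i(p))=0$ for every $i\in J'$. $\square$

### 4.2. Proof of Theorem 2.3

Suppose that $\operatorname{Fix}K=\bigcup_iD_i$. We construct, for larger and larger $J\subseteq I$, a subset $J'\subseteq J$ and an essential triple $(H,\mathcal B,F)$ with $F\subseteq P_0$ such that

1. $H_j=H_j^0$ for $j\notin J$;
2. for $i\in J'$ and $p\in F$, the set $H_i(p)$ is nonempty, and $x_i\notin H_i(p)$ if $x\in D_i$;
3. for $i\in J\setminus J'$ and $p\in F$, one has $x\notin D_i$.

*Initial step.* By Lemma 4.1(i), $(H^0,\emptyset,P)$ is essential. Each point of $P\setminus P_0$ has a neighbourhood on which, for some fixed $i$ and $\varphi$,
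$$\emptyset\ne H_i^0(p)\subseteq K_i(x)\subseteq\{y:\langle\varphi,y-x_i\rangle>0\}.$$
This follows by separation and the closedness of $K_i$. Lemmas 4.2 and 4.1(iii) therefore give an essential triple with $F\subseteq P_0$. This settles $J=\emptyset$.

*Choice of a new index.* Given the data for $J$, let
$$F^*=\{p\in F:x_i\in H_i(p)\ \ \forall i\in J'\}.$$
This set is nonempty by Lemma 4.3. By properties 2 and 3, its points satisfy $x\in\bigcup_{j\notin J}D_j$. In particular,
$$J\ne I.\tag{4.1}$$

Let $F'\subseteq F$ be nonempty and closed. If $F^*\cap F'$ is not dense in $F'$, some nonempty relatively open subset of $F'$ misses $F^*$. If it is dense, it is residual in $F'$ by Lemma 2.2(ii). In the latter case, $\{p\in F':x\in D_j\}$ is nonmeager in $F'$ for some $j\notin J$, and Proposition 3.7 applies to $F'$ and $j$.

We now use Lemma 4.2. By Lemma 4.3, the resulting set cannot miss $F^*$. So, after replacing $\mathcal B$ and $F$, we may assume that (3.2) holds throughout $F$ for a fixed index $j\notin J$ and a fixed open $V\subseteq C_j$.

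*Adding the index.* With $\mathcal U_j$ defined by the current $\mathcal B$, put
$$F_1=\{p\in F:R^j_{V,\kappa}(p)\cap\mathcal U_j(p)=\emptyset\ \ \forall\kappa>0\}.$$
This set is closed by Proposition 3.9(i). If $p\in F$ and $x\in D_j$, then $H_j^0(p)$ is nonempty, so it meets $\mathcal U_j(p)$ by admissibility. By Proposition 3.9(iii), such a point $p$ is not in $F_1$.

Let $H'$ be obtained from $H$ by setting $H'_j\equiv\emptyset$, and let $\mathcal B'$ be obtained from $\mathcal B$ by deleting the barriers of index $j$. If $(H',\mathcal B',F_1)$ is essential, it satisfies properties 1–3 for $J\cup\{j\}$ and $J'$.

Otherwise, some $H'$-admissible $\mathcal B''\supseteq\mathcal B'$ covers an open neighbourhood $O_1$ of $F_1$. It contains no barrier of index $j$. Hence $\mathcal B\cup\mathcal B''$ is $H$-admissible and defines the same map $\mathcal U_j$. With $F_2=F\setminus O_1$, the triple $(H,\mathcal B\cup\mathcal B'',F_2)$ is essential.

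By compactness and Proposition 3.9(i), there is a single $\kappa$ such that $R^j_{V,\kappa}(p)$ meets $\mathcal U_j(p)$ for all $p\in F_2$. Replace $H_j$ by $R^j_{V,\kappa}$ on the closed set $F_2$. The new map is lsc, and $\mathcal B\cup\mathcal B''$ remains admissible. The triple remains essential because the profile has decreased. By Proposition 3.9(ii), properties 1–3 hold for $J\cup\{j\}$ and $J'\cup\{j\}$.

After finitely many steps we reach $J=I$, which contradicts (4.1). So some $x\in\operatorname{Fix}K$ belongs to no $D_i$. Summing the component inequalities gives $x\in QVI(T,K)$ in case (a), and $x\in QVI^*(T,K)$ in case (b). $\square$

## 5. Final comments

Under the compactness, closedness, and sign-continuity assumptions of [1], quasi-monotonicity of the components is enough in every Banach space, as it is for a single variational inequality [3]. The solutions obtained need not be Minty solutions, since Example 1 has none.

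Example 2 shows that Theorem 2.3 does not extend to compact convex sets in general locally convex spaces, which is the setting of Tan's theorem. The failure already occurs for two components and bounded single-valued operators. The example uses continuum many coordinates, and we have not characterized the compact convex sets on which the theorem holds. Since net-lower sign-continuity enters the proof only through Lemma 3.2(ii), hypothesis (iii) of Theorem 2.3 may be replaced by the lower semicontinuity of $A$ for each component.
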